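# On the Relaxed Moreau Envelope in Discrete Optimization: A Short Proof of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible optimization problem on a finite set, with linear constraints, and approximate its Moreau envelope by Lagrangian relaxation. Daniilidis and Lemaréchal showed that, for a large proximal parameter, the global minima of this approximation are the optimal solutions, while every feasible point is a local minimum.

We derive both facts from weak duality and the triangle inequality. The proof gives an explicit threshold for global exactness, whose constant is optimal up to a factor 4. A second short argument, using linear programming duality, identifies the global minima for a small positive parameter and shows that they solve the relaxed problem.

**Key words.** Moreau envelope, Lagrangian relaxation, exact penalty

**Subject Classification (2000)** 90C26, 49M27

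## 1. Introduction, Motivation

Lagrangian relaxation of a discrete problem provides a lower bound, but usually no feasible point. One remedy is to add a proximal term in the primal space, as in Bertsekas' convexification procedure [1]. This was applied to unit-commitment in [4], and analyzed by Daniilidis and Lemaréchal in [3]. Our purpose is to give a simpler proof of the central result of that analysis.

Throughout, the problem is

$$v^*:=\min_{x\in F} g(x),\qquad F:=\{x\in Z: Ax\geqslant c\in\mathbb R^m\}, \tag{1.1}$$

where $Z\subset\mathbb R^n$ is finite, $g:Z\to\mathbb R$ is arbitrary, and $F\neq\emptyset$. The norm is Euclidean.

### 1.1. The Relaxed Envelope

For $r>0$, the Moreau envelope of (1.1) is

$$\varphi_r(y):=\min_{x\in F}\{g(x)+r\|x-y\|^2\}.$$

Dualizing the constraints with the Lagrangian $L(x,\lambda):=g(x)+\lambda^\top(c-Ax)$ produces the *relaxed envelope*

$$\tilde\varphi_r(y):=\sup_{\lambda\geqslant0}\ \min_{x\in Z}\{L(x,\lambda)+r\|x-y\|^2\}. \tag{1.2}$$

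Since $L(z,\lambda)\leqslant g(z)$ for $z\in F$ and $\lambda\geqslant0$, we have weak duality:

$$\tilde\varphi_r(y)\leqslant g(z)+r\|z-y\|^2\qquad\text{for all } z\in F,\ y\in\mathbb R^n. \tag{1.3}$$

We also need the *relaxed problem*

$$v_c:=\min\{g^{**}(x):x\in\operatorname{co}Z,\ Ax\geqslant c\}. \tag{1.4}$$

Here $g^{**}(x)$ is the smallest value of $\sum_{z\in Z}\alpha_zg(z)$ over the convex multipliers $\alpha$ such that $\sum_{z\in Z}\alpha_zz=x$.

**Theorem 1.1** (Daniilidis and Lemaréchal). *For problem* (1.1), *with $Z$ finite and $F$ nonempty:*

*(i) For $r$ large enough, every point of $F$ is a strict local minimum of $\tilde\varphi_r$.*

*(ii) For $r$ large enough, $\min\tilde\varphi_r=v^*$ and the global minima of $\tilde\varphi_r$ are exactly the optimal solutions of* (1.1).

*(iii) For $r>0$ small enough, $\tilde\varphi_r$ has global minima, and each of them solves* (1.4).

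The main statement is (ii), which is Theorem 3.11 of [3]. Its companions (i) and (iii) are Proposition 3.10 and Theorem 3.12 there. The wording of the latter could be read as an equality between two solution sets. Its proof addresses only the inclusion (iii), and the reverse inclusion is false in general (see §4).

### 1.2. Content of the Paper

The proof of (i) and (ii) in [3] first turns $\tilde\varphi_r$ into a min-function, by convexifying an epigraph which depends on $r$. Polynomial interpolation then shows that feasible points give extreme points for large $r$. A count of faces shows that the projected extreme points stay in one finite set as $r$ varies. Finally, local minima are characterized and the infeasible ones are estimated. We know of no later proof.

In §2 we dispense with all these steps. Because (1.2) is a supremum, one good multiplier suffices to bound it from below, and *we let the point of $Z$ nearest to $y$ choose this multiplier*. In §3 we prove (iii) by working with convex multipliers, whose feasible polytope is independent of $r$ and $y$. An example in §4 shows the limits of both results.

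Several ingredients are borrowed.

- Separating one point of a finite set from the others by a large quadratic term is the argument of [3, Theorem 2.2(i)] for the exact envelope $\varphi_r$.
- Excluding finitely many infeasible points by a large coefficient is standard in exact penalization; see [2, 5, 9]. Those works penalize the constraint violation itself. The proximal term ignores the constraints, which is why our multiplier depends on $y$.
- The linear program of §3 is the classical primal form of a Lagrangian dual [6, 7], and its polytope already appears in the proof of [3, Lemma 3.6].
- That small perturbations select solutions of a linear program is a principle studied by Mangasarian and Meyer [8].

The only outside results used in our proofs are the basic facts of linear programming recalled in §3.

## 2. Large Proximal Parameter

### 2.1. The Nearest Point

We show that, below any prescribed level, a large $r$ makes the relaxation exact.

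**Lemma 2.1.** *Fix $M\in\mathbb R$. For $r$ large enough, the following holds for all $y\in\mathbb R^n$. If $\tilde\varphi_r(y)<M$ and $z$ is a point of $Z$ nearest to $y$, then*

$$z\in F\qquad\text{and}\qquad\tilde\varphi_r(y)=g(z)+r\|z-y\|^2 .$$

*Proof.* To each $z\in Z$ attach a multiplier $\lambda_z\geqslant0$ such that

$$\lambda_z=0\ \text{ if } z\in F,\qquad L(z,\lambda_z)\geqslant M\ \text{ if } z\notin F. \tag{2.1}$$

In the second case, it suffices to put a large weight on a constraint violated by $z$. Since $Z$ is finite, all large enough $r>0$ satisfy

$$L(x,\lambda_z)+\frac r4\|x-z\|^2\geqslant M\qquad\text{for all distinct } x,z\in Z. \tag{2.2}$$

Now let $y$ and $z$ be as stated. Taking $\lambda=\lambda_z$ in (1.2), we find $x\in Z$ with

$$L(x,\lambda_z)+r\|x-y\|^2\leqslant\tilde\varphi_r(y)<M. \tag{2.3}$$

Because $z$ is nearest to $y$,

$$\|x-z\|\leqslant\|x-y\|+\|y-z\|\leqslant2\|x-y\|,$$

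so (2.2) and (2.3) force $x=z$. Then $L(z,\lambda_z)<M$, and (2.1) gives $z\in F$ and $\lambda_z=0$. Thus (2.3) reads $g(z)+r\|z-y\|^2\leqslant\tilde\varphi_r(y)$. The opposite inequality is (1.3). □

*Proof of Theorem 1.1 (i), (ii).* (i) Apply Lemma 2.1 with $M>\max_Fg$, and let $z\in F$. For $y$ close to $z$, the point of $Z$ nearest to $y$ is $z$, and $\tilde\varphi_r(y)<M$ by (1.3). Hence $\tilde\varphi_r(y)=g(z)+r\|z-y\|^2$ near $z$, and $z$ is a strict local minimum.

(ii) Apply Lemma 2.1 with $M>v^*$. By (1.3), $\tilde\varphi_r\leqslant v^*$ at every optimal solution. Conversely, if $\tilde\varphi_r(y)\leqslant v^*$, the lemma gives $z\in F$ with

$$v^*\geqslant\tilde\varphi_r(y)=g(z)+r\|z-y\|^2\geqslant v^*+r\|z-y\|^2 .$$

Therefore $y=z$ is optimal and $\tilde\varphi_r(y)=v^*$. □

**Remark 2.2.** Linearity of the constraints played no role above: $c-Ax$ may be replaced by any mapping $Z\to\mathbb R^m$. Note also that Lemma 2.1 and (1.3) give, for $r$ large enough,

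$$\min\{\tilde\varphi_r,M\}=\min\{\varphi_r,M\}\quad\text{on }\mathbb R^n .$$

The relaxed and exact envelopes thus have the same graph below the level $M$. □

### 2.2. An Explicit Threshold

This subsection is not needed for Theorem 1.1. Assume that $Z$ has at least two points, and call $d$ the smallest distance between two of them. Let $a_i^\top$ be the rows of $A$. Take $\delta\in(0,d]$ such that each $z\in Z\setminus F$ satisfies

$$c_i-a_i^\top z\geqslant\delta\|a_i\|>0\qquad\text{for some } i. \tag{2.4}$$

Such a $\delta$ exists because $Z$ is finite and, $F$ being nonempty, a violated constraint has $a_i\neq0$.

**Proposition 2.3.** *With this notation, the conclusions (i) and (ii) of Theorem 1.1 hold respectively for*

$$r>\frac{4(\max_Fg-\min_Zg)}{d\,\delta}\qquad\text{and}\qquad r>\frac{4(v^*-\min_Zg)}{d\,\delta}.$$

*Proof.* Choose $M>\max_Fg$ [resp. $M>v^*$] so that $\Delta:=M-\min_Zg>0$ satisfies $r\geqslant4\Delta/(d\delta)$. It suffices to check (2.1) and (2.2).

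For $z\notin F$, take $i$ as in (2.4) and set $s:=c_i-a_i^\top z$. Let $\lambda_z$ have $i$th coordinate $\Delta/s$, the others being $0$. For all $x\in Z$,

$$L(x,\lambda_z)=g(x)+\Delta-\frac\Delta s\,a_i^\top(x-z)\geqslant M-\frac\Delta\delta\|x-z\|.$$

Taking $x=z$ gives (2.1).

For $z\in F$, $\lambda_z=0$ and $x\neq z$, the same lower bound is valid, since $g(x)\geqslant M-\Delta$ and $\|x-z\|\geqslant\delta$. In both cases (2.2) follows from

$$\frac r4\|x-z\|^2\geqslant\frac{rd}4\|x-z\|\geqslant\frac\Delta\delta\|x-z\|\qquad(x\neq z).\qquad\square$$

## 3. Small Proximal Parameter

We use two facts from linear programming (see [10, Chapters 7 and 8]).

- A linear function attains its minimum over a nonempty polytope at one of its finitely many vertices.
- If a linear program has an optimal solution, so does its dual, with the same value.

Consider the polytope

$$P:=\Big\{\alpha\in\mathbb R^Z_+:\ \sum_x\alpha_x=1,\ \sum_x\alpha_xAx\geqslant c\Big\},$$

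which is nonempty because $F$ is, and call $V$ its set of vertices. To $\alpha\in P$ associate its barycenter, cost and variance:

$$b(\alpha):=\sum_x\alpha_xx,\qquad G(\alpha):=\sum_x\alpha_xg(x),\qquad S(\alpha):=\sum_x\alpha_x\|x-b(\alpha)\|^2 .$$

By definition of $g^{**}$, we have $v_c=\min_PG=\min_VG$. Set $V_c:=\{\alpha\in V:G(\alpha)=v_c\}$.

**Lemma 3.1.** *For all $r>0$ and $y\in\mathbb R^n$,*

$$\tilde\varphi_r(y)=\min_{\alpha\in V}\big\{G(\alpha)+rS(\alpha)+r\|y-b(\alpha)\|^2\big\}.$$

*In particular, the global minima of $\tilde\varphi_r$ are the points $b(\alpha)$, where $\alpha$ minimizes $G+rS$ over $V$.*

*Proof.* Set $u_x:=g(x)+r\|x-y\|^2$. Then $\tilde\varphi_r(y)$ is the value of the linear program

$$\max t,\qquad \lambda\geqslant0,\quad t\leqslant u_x+\lambda^\top(c-Ax)\ \text{ for all } x\in Z.$$

Its dual minimizes $\sum_x\alpha_xu_x$ over $P$, or equivalently over $V$. To conclude, expand the squares:

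$$\sum_x\alpha_x\|x-y\|^2=S(\alpha)+\|y-b(\alpha)\|^2.\qquad\square$$

The next result contains Theorem 1.1 (iii), and specifies which relaxed solutions are selected.

**Theorem 3.2.** *For $r>0$ small enough, the global minima of $\tilde\varphi_r$ are exactly the points $b(\alpha)$, where $\alpha$ minimizes $S$ over $V_c$. All of them solve* (1.4).

*Proof.* Since $V$ is finite, all small enough $r>0$ satisfy

$$v_c+r\max_VS<G(\alpha)\qquad\text{for all }\alpha\in V\setminus V_c .$$

As $S\geqslant0$, the minimizers of $G+rS$ over $V$ then lie in $V_c$, where $G$ is constant. Lemma 3.1 gives the first statement. For $\alpha\in V_c$, the point $b(\alpha)$ is feasible in (1.4) and $g^{**}(b(\alpha))\leqslant G(\alpha)=v_c$, which gives the second. □

**Remark 3.3.** Lemma 3.1 also shows that, if $v_c<v^*$, then $\min\tilde\varphi_r>v_c$ for *every* $r>0$. Indeed, take $\alpha\in V$. If $S(\alpha)>0$, then $G(\alpha)+rS(\alpha)>v_c$. Otherwise $\alpha$ is concentrated at one point, necessarily in $F$, and $G(\alpha)\geqslant v^*>v_c$. This is [3, Proposition 3.9], without its lower bound on $r$. □

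## 4. An Example

Let $0<\delta<d$ and $\Gamma\geqslant0$. Take $Z=\{0,d\}\subset\mathbb R$, with $g(0)=0$, $g(d)=\Gamma$ and the constraint $x\geqslant\delta$. Then $F=\{d\}$ and $v^*-\min_Zg=\Gamma$; the numbers $d$ and $\delta$ are as in §2.2.

The two vertices of $P$ have $\alpha_d=1$ and $\alpha_d=\delta/d$, so Lemma 3.1 gives

$$\tilde\varphi_r(y)=\Gamma+\min\Big\{r(y-d)^2,\ (d-\delta)\Big(r\delta-\frac\Gamma d\Big)+r(y-\delta)^2\Big\}.$$

Consider two cases.

- If $\Gamma>0$, the point $\delta\notin F$ is a global minimum whenever $0<r\leqslant\Gamma/(d\delta)$. The constant 4 in the second bound of Proposition 2.3 therefore cannot be replaced by a constant smaller than 1.
- If $\Gamma=0$, every point of $[\delta,d]$ solves (1.4), but $d$ is the only global minimum of $\tilde\varphi_r$, for any $r>0$. The inclusion in Theorem 1.1 (iii) can therefore be strict.

**General Conclusion.** On a finite set, the exactness of the relaxed envelope for large $r$ requires no convex analysis. A large multiplier excludes the nearest point when it is infeasible, and the proximal term excludes all the others. The practical reservations of [3] remain: these values of $r$ eventually turn every feasible point into a local minimum, so that $\tilde\varphi_r$ must still be minimized globally.

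## References

1. D.P. Bertsekas. Convexification procedures and decomposition methods for nonconvex optimization problems. *Journal of Optimization Theory and Applications*, 29:169–197, 1979.
2. N.L. Boland and A.C. Eberhard. On the augmented Lagrangian dual for integer programming. *Mathematical Programming*, 150:491–509, 2015.
3. A. Daniilidis and C. Lemaréchal. On a primal-proximal heuristic in discrete optimization. *Mathematical Programming*, 104:105–128, 2005. Results are numbered as in the authors' manuscript.
4. L. Dubost, R. Gonzalez, and C. Lemaréchal. A primal-proximal heuristic applied to the French unit-commitment problem. *Mathematical Programming*, 104:129–151, 2005.
5. M.J. Feizollahi, S. Ahmed, and A. Sun. Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming*, 161:365–387, 2017.
6. A.M. Geoffrion. Lagrangean relaxation for integer programming. *Mathematical Programming Study*, 2:82–114, 1974.
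7. T.L. Magnanti, J.F. Shapiro, and M.H. Wagner. Generalized linear programming solves the dual. *Management Science*, 22(11):1195–1203, 1976.
8. O.L. Mangasarian and R.R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17(6):745–752, 1979.
9. R.A. Quintero, J.C. Vera, and L.F. Zuluaga. Lagrangian reformulation for nonconvex optimization: tailoring problems to specialized solvers. arXiv:2410.24111, 2024.
10. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.
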